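# A Short Convergence Proof for the Spectral Dai-Yuan-Type Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Zhou and Ni's global convergence theorem for the spectral Dai-Yuan-type conjugate gradient method (SDYCG). The spectral parameter of this method is never below $4/3$, so one application of the triangle inequality controls the search direction. The Zoutendijk condition is not needed. For every continuously differentiable function that is bounded below, the method with standard Wolfe steps either reaches a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The original assumptions of a Lipschitz gradient and a strong Wolfe search can therefore be dropped. If the gradient is also Lipschitz continuous near the initial level set, the same estimates give $\|g_k\|\le\epsilon$ within $O(\epsilon^{-2})$ iterations.

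## 1. Introduction

Conjugate gradient methods are widely used for large problems because they store only a few vectors. Their convergence is usually proved by estimating the squared length of the search direction and comparing two infinite series. In this paper, we show that the spectral method of Zhou and Ni [1] admits a more direct argument.

The problem under study is

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where, as in [1], $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. The analysis in [1] uses two further properties.

(**P1**) $f_*:=\inf f>-\infty$.

(**P2**) For some $L>0$, the bound $\|g(x)-g(y)\|\le L\|x-y\|$ holds throughout a neighbourhood of $\mathscr L:=\{x\mid f(x)\le f(x_0)\}$.

Here $x_0$ is the initial point and the norm is Euclidean. Our main theorem needs only (**P1**).

A line search method moves along a direction $d_k$ with a step size $\alpha_k>0$:

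$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. For fixed $0<\delta<\sigma<1$, the standard Wolfe conditions [2] are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

The strong Wolfe conditions replace (4) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$, which implies (4).

Dai and Yuan [3] took $d_{k+1}=-g_{k+1}+\beta_k^{\rm DY}d_k$ with

$$\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}. \tag{5}$$

They proved convergence under (3) and (4) by means of the Zoutendijk condition

$$\sum_{k\ge0}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<+\infty, \tag{6}$$

which holds for descent methods with Wolfe steps under (**P1**) and (**P2**). In [4], they extended the analysis to a range of multiples of $\beta_k^{\rm DY}$. Lucambio Pérez and Prudente treated fractions of this parameter in vector optimization [5], and recently the full parameter as well [6]. Their proofs also rest on a form of (6).

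Birgin and Martínez [7] introduced a spectral factor in front of the gradient in the conjugate gradient direction. Zhou and Ni [1] combined a new factor with (5). Their main result [1, Theorem 4] states that, under (**P1**), (**P2**), and the strong Wolfe conditions, either some $g_k$ vanishes or $\liminf_{k\to\infty}\|g_k\|=0$. Their proof follows the pattern of [3].

We will prove this result by comparing $\|d_k\|$ directly with $-g_k^Td_k$. Two ingredients are borrowed. Identity (10) below is the spectral form of the basic identity in [3]. The deduction that a path has finite length when the decrease of $f$ dominates each step is standard for descent methods; see, for example, Absil, Mahony, and Andrews [8]. Our contribution is to connect these ingredients by a lower bound on the spectral factor and a one-line induction.

Section 2 recalls the method and proves one elementary lemma. Section 3 contains the convergence proof and the iteration bound. Section 4 compares the argument with earlier ones, and Section 5 concludes.

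## 2. The Spectral Dai-Yuan-Type Direction

The directions of [1] are

$$d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_k^{\rm DY}d_k, \tag{7}$$

with the spectral parameter

$$\theta_{k+1}=\max\left\{\frac{2|g_k^Td_k|}{|d_k^Ty_k|},\ \frac{2g_{k+1}^Td_k-g_k^Td_k}{d_k^Ty_k}\right\}. \tag{8}$$

We allow any standard Wolfe step, so every run of the original algorithm is covered.

**SDYCG Algorithm**

*Step 1* (start). Given $x_0$ and a tolerance $\epsilon\ge0$, put $k=0$.

*Step 2* (stopping test). Terminate if $\|g_k\|\le\epsilon$.

*Step 3* (direction). Obtain $d_k$ from (5), (7), and (8).

*Step 4* (step size). Select any $\alpha_k>0$ for which (3) and (4) hold.

*Step 5* (update). Apply (2), increase $k$ by one, and return to Step 2.

From now on, we abbreviate

$$a_k:=-g_k^Td_k.$$

In this notation, (4) reads

$$d_k^Ty_k\ge(1-\sigma)a_k. \tag{9}$$

**Lemma 1.** *Suppose that $a_k>0$ and that (4) holds. Then $d_{k+1}$ is well defined, $\beta_k^{\rm DY}\ge0$, $\theta_{k+1}\ge4/3$, and*

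$$a_{k+1}=(\theta_{k+1}-1)\|g_{k+1}\|^2+\beta_k^{\rm DY}a_k. \tag{10}$$

*Proof.* By (9), $d_k^Ty_k>0$, which gives the first two assertions. Put $t=a_k/(d_k^Ty_k)$. Since $g_{k+1}^Td_k=d_k^Ty_k-a_k$, formula (8) becomes

$$\theta_{k+1}=\max\{2t,\ 2-t\}.$$

The first entry is at least $4/3$ when $t\ge2/3$, and the second is at least $4/3$ when $t\le2/3$. Finally, (7) gives

$$a_{k+1}=\theta_{k+1}\|g_{k+1}\|^2-\beta_k^{\rm DY}\left(d_k^Ty_k-a_k\right),$$

which is (10) by (5). □

Since $a_0=\|g_0\|^2$, the lemma shows inductively that $a_k>0$ as long as the algorithm has not stopped. Hence it applies at every iteration, and each direction used is a nonzero descent direction.

## 3. Convergence Analysis

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and bounded below, and run the SDYCG algorithm with $\epsilon=0$. Then either some $g_k$ is zero or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

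*Proof.* Otherwise, there is $c>0$ with $\|g_k\|\ge c$ for all $k$. We claim that

$$c\|d_k\|\le4a_k. \tag{11}$$

For $k=0$, we have $c\|d_0\|\le\|g_0\|^2=a_0$. Suppose that (11) holds for $k$. The bound $\theta_{k+1}\ge4/3$ means that $\theta_{k+1}\le4(\theta_{k+1}-1)$. So the triangle inequality in (7), followed by (10), gives

$$
\begin{aligned}
c\|d_{k+1}\|&\le\theta_{k+1}\|g_{k+1}\|^2+\beta_k^{\rm DY}c\|d_k\|\\
&\le4(\theta_{k+1}-1)\|g_{k+1}\|^2+4\beta_k^{\rm DY}a_k=4a_{k+1}.
\end{aligned}\tag{12}
$$

This proves the claim. Inserting it into the Wolfe conditions (3) and (9), we obtain

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_ka_k\ge\frac{\delta c}{4}\|x_{k+1}-x_k\|, \tag{13}$$

$$\|g_{k+1}-g_k\|\ge\frac{d_k^Ty_k}{\|d_k\|}\ge\frac{(1-\sigma)c}{4}. \tag{14}$$

Because $f$ is bounded below, (13) implies $\sum_k\|x_{k+1}-x_k\|<\infty$. Thus $\{x_k\}$ converges, and by continuity so does $\{g_k\}$. This contradicts (14). □

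Strong Wolfe steps satisfy (3) and (4), so Theorem 2 contains [1, Theorem 4]. The unused property (**P2**) turns the same estimates into an iteration bound.

**Corollary 3.** *Suppose that* (**P1**) *and* (**P2**) *hold and that $\epsilon>0$. Then the number of steps taken by the SDYCG algorithm is at most*

$$\frac{16L\,(f(x_0)-f_*)}{\delta(1-\sigma)\,\epsilon^2}. \tag{15}$$

*Proof.* Suppose that the algorithm takes at least $K$ steps. Then $\|g_k\|>\epsilon$ for $0\le k<K$. The induction (12), and hence (13) and (14), apply to these indices with $c=\epsilon$. All iterates lie in $\mathscr L$ by (3), so (**P2**) yields

$$f(x_k)-f(x_{k+1})\ge\frac{\delta\epsilon}{4L}\|g_{k+1}-g_k\|\ge\frac{\delta(1-\sigma)\epsilon^2}{16L},\qquad 0\le k<K.$$

The left sides add up to at most $f(x_0)-f_*$, so $K$ is bounded by (15). □

*Remark 4.* Formula (8) enters only through $\theta_{k+1}\ge4/3$. Theorem 2 therefore holds for any parameters in (7) with $\theta_{k+1}\ge\bar\theta$, where $\bar\theta>1$ is fixed: replace the constant $4$ by $\bar\theta/(\bar\theta-1)$ in (11)–(14). The argument does not cover the original Dai-Yuan method, for which $\theta_{k+1}=1$.

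## 4. Comparison with Earlier Proofs

The proof in [1] rests on three lemmas. The first establishes sufficient descent. The second uses the strong Wolfe conditions to obtain $|\beta_k^{\rm DY}|\le a_{k+1}/a_k$. The third is the Zoutendijk condition (6), which is quoted without proof. Relation (7) is then squared and normalized, and completing a square gives

$$\frac{\|d_{k+1}\|^2}{a_{k+1}^2}\le\frac{\|d_k\|^2}{a_k^2}+\frac1{\|g_{k+1}\|^2}.$$

If the gradients stay away from zero, $\|d_k\|^2/a_k^2$ grows at most linearly, and the divergence of the harmonic series contradicts (6).

Another route is to rescale the directions. With $\theta_0=1$ and $p_k=d_k/\theta_k$, relation (7) becomes

$$p_{k+1}=-g_{k+1}+\frac1{\theta_{k+1}}\,\frac{\|g_{k+1}\|^2}{p_k^Ty_k}\,p_k.$$

By Lemma 1, the SDYCG is thus a Dai-Yuan method whose parameter is multiplied by a factor in $(0,3/4]$. Under (**P1**) and (**P2**), its convergence with standard Wolfe steps can then be deduced from [4], so we do not claim the weaker line search by itself as new. This route only moves the work elsewhere, since [4] again uses a squared recurrence and (6). The recent general criterion [6, Theorem 4.3], designed for the harder vector setting, likewise proceeds through a squared recurrence, linear growth, and the Zoutendijk condition.

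Those analyses are built to include the undamped parameter. The present proof uses the margin $\theta_{k+1}-1\ge1/3$, which lets us compare (7) and (10) term by term. If the gradients stay away from zero, the ratio $\|d_k\|/a_k$ is then bounded, and the two Wolfe conditions give a contradiction at once. This removes the squared recurrence, the harmonic series, and the Zoutendijk condition. The Lipschitz assumption disappears as well, since [1] needs it only for (6).

## 5. Conclusions

The convergence theorem for the SDYCG follows from the bound $\theta_{k+1}\ge4/3$, the Dai-Yuan identity, and the triangle inequality. The proof invokes no earlier convergence result. It applies with standard Wolfe steps to every continuously differentiable function that is bounded below. Under the additional property (**P2**), it also gives the explicit bound (15).

## References

[1] G. Zhou and Q. Ni, "A spectral Dai-Yuan-type conjugate gradient method for unconstrained optimization," *Mathematical Problems in Engineering*, vol. 2015, Article ID 839659, 7 pages, 2015.

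[2] P. Wolfe, "Convergence conditions for ascent methods," *SIAM Review*, vol. 11, no. 2, pp. 226–235, 1969.

[3] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, no. 1, pp. 177–182, 1999.

[4] Y. H. Dai and Y. Yuan, "An efficient hybrid conjugate gradient method for unconstrained optimization," *Annals of Operations Research*, vol. 103, pp. 33–47, 2001.

[5] L. R. Lucambio Pérez and L. F. Prudente, "Nonlinear conjugate gradient methods for vector optimization," *SIAM Journal on Optimization*, vol. 28, no. 3, pp. 2690–2720, 2018.

[6] L. R. Lucambio Pérez and L. F. Prudente, "On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization," arXiv:2611.37617, 2026.

[7] E. G. Birgin and J. M. Martínez, "A spectral conjugate gradient method for unconstrained optimization," *Applied Mathematics and Optimization*, vol. 43, no. 2, pp. 117–128, 2001.

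[8] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, no. 2, pp. 531–547, 2005.
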